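# Two stage $k$-monotone spline regression: Exact sup-norm minimax constant and adaptive optimal $L_p$ convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study regression for $k$-monotone functions in a Hölder class with exponent $r\in(k-1,k]$. Lebair and Shen found the order of the sup-norm minimax risk over this class. We find its exact asymptotics for every $k$, both for $k$-monotone estimators and for unrestricted ones. The two constants are given by optimal recovery problems on the line and differ by a factor of at most $2^{1/(2r+1)}$. The main tool is a *local-to-global property*, which joins local $k$-monotone approximants with an arbitrarily small loss. We also improve the $L_p$ rate $n^{-r/(2r+1)}$ by a power of $n$ whenever $r<k$ and $p<\infty$, and prove a matching lower bound. A single $k$-monotone spline estimator attains the minimax rate for all $p\in[1,\infty]$ and all Hölder parameters.

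**MSC 2020 subject classifications:** Primary 62G08; secondary 62G20, 41A29.

**Keywords and phrases:** Adaptive estimation, exact constants, $k$-monotone estimation, optimal recovery, splines.

## 1. Introduction

A function is $k$-monotone when its $k$th derivative is nonnegative in a generalized sense. The cases $k=1$ and $k=2$ give the increasing and the convex functions. In $k$-monotone regression, such a function is observed with noise, and the estimator is required to have the same shape. This paper determines how accurate such an estimator can be over a Hölder class.

### 1.1. Literature review and motivation

The closest work is that of Lebair and Shen [7], which extends results on convex regression [8, 15] to all $k$. For $k$-monotone functions with Hölder exponent $r\in(k-1,k]$, they show that the sup-norm minimax risk of $k$-monotone estimators has order $(\log n/n)^{r/(2r+1)}$ [7, Theorem 4.4]. The constants in their upper and lower bounds do not match. They also bound the $L_p$ risk by $Cn^{-r/(2r+1)}$ [7, Corollary 4.1]. Their estimator is tuned to $r$ and to the loss. Recent sup-norm results for least squares estimators are given and reviewed in [13].

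Without a shape constraint, the exact sup-norm constant is due to Korostelev [6] for $r\le1$ and to Donoho [3] for general $r$ in white noise; see [5] for random designs. We borrow their connection with optimal recovery and their use of independent local perturbations for lower bounds. For $k=1,2$, Dümbgen [4] obtains sharp constants for confidence bands built from local tests. Our first stage is a confidence set of a similar kind.

The rate $n^{-k/(2k+1)}$ in $L_2$ is known for functions whose $(k-1)$th derivative has bounded variation [11, 12]. The same exponent for $p<2k+1$, and a change of regime at $p=2k+1$, are familiar from spatially adaptive estimation [10]; see also [16] for isotonic regression. Our $L_p$ result adds the exact rate for $p\ge 2k+1$ and simultaneous adaptation. It uses an idea developed for $k\le2$ in [1, 2]: a shape constraint permits bandwidth selection without a logarithmic loss.

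### 1.2. Challenges in sharp $k$-monotone estimation

The main difficulty occurs for $k\ge3$. When $k\le2$, the upper envelope of a set of $k$-monotone functions is $k$-monotone, and a vertical shift of it is an optimal center of the set. For $k\ge3$, envelopes do not preserve the shape. Projecting an unconstrained estimator, as in [7], gives a bound with an additional constant factor. Joining local estimators by a partition of unity creates error terms in the $k$th derivative, and these violate the constraint where that derivative vanishes.

A second difficulty occurs for $r<k$. A monotone $(k-1)$th derivative can then attain its Hölder bound only on a sparse set of locations. These locations are unknown, and the estimator must find them without losing a constant in the sup-norm or a logarithm in $L_p$.

### 1.3. Contributions

(1) We prove a local-to-global property for $k$-monotone approximation (Theorem 3.1), which resolves the first difficulty for all $k$.

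(2) For evenly spaced designs, we show that the sup-norm minimax risk of $k$-monotone estimators on the whole of $[0,1]$ is
$$(a_++o(1))\,L^{\frac1{2r+1}}\Big(\frac{2(r-k+1)\,\sigma^2\log n}{(2r+1)\,n}\Big)^{\frac r{2r+1}},$$
where $a_+$ is defined in Section 2.2. Theorem 4.4 also covers unrestricted estimators and the uneven designs of [7].

(3) For $1\le p<\infty$, we show that the minimax rate is $n^{-\nu_p}$, with
$$\nu_p:=\min\Big\{\frac k{2k+1},\ \frac{r+(k-r)/p}{2r+1}\Big\}.\tag{1}$$
Thus the $L_p$ rate in [7] is optimal only when $r=k$.

(4) We construct one $k$-monotone spline estimator that is rate optimal for all $r\in(k-1,k]$, $L>0$ and $p\in[1,\infty]$ (Theorem 4.2).

### 1.4. Organization and notation

Section 2 sets up the problem and defines the constants. Section 3 states the local-to-global property and constructs the estimators. Section 4 contains the risk bounds, Section 5 gives examples, and Section 6 concludes. The local-to-global property is proved in Section 7.

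*Notation.* We write $D^k$ for the distributional derivative, $\|\cdot\|_p$ for the $L_p$-norm, and $|I|$ for the length of an interval $I$. The concentric interval of length $3|I|$ is $I^*$. Unless stated otherwise, $C$ denotes a constant depending only on $k$ and $r$, whose value may change.

## 2. $k$-monotone estimation and optimal recovery

### 2.1. $k$-monotone estimation

A function on an interval is *$k$-monotone* if all its divided differences at $k+1$ distinct points are nonnegative. This property is preserved by pointwise limits and by adding polynomials of degree less than $k$. For continuous $g$, it is equivalent to $D^kg\ge0$. If $k\ge2$, it implies continuity in the interior.

Let $r\in(k-1,k]$ and $\gamma:=r-k+1$. For an interval $J$, put
$$\mathcal F(J):=\{f\in C^{k-1}(J):\ 0\le f^{(k-1)}(t)-f^{(k-1)}(s)\le(t-s)^\gamma\text{ for }s\le t\}.$$
Equivalently, $D^kf$ is a nonnegative measure giving each interval $I$ mass at most $|I|^\gamma$. The class studied in [7] is $\mathcal S_{k,H}(r,L)=L\,\mathcal F([0,1])$. We observe
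$$y_i=f(x_i)+\sigma\xi_i,\qquad i=0,\dots,n,$$
where the $\xi_i$ are independent standard normal variables and $\sigma>0$ is known.

As in [7], let $\mathcal P_n$ be the set of designs $0=x_0<\dots<x_n=1$ with all spacings in $[c_1/n,c_2/n]$, where $0<c_1\le1\le c_2$. If either constant equals one, the design is evenly spaced. We may therefore assume that $c_1<1<c_2$ or $c_1=c_2=1$. Define
$$R_{n,p}:=\sup_{P\in\mathcal P_n}\ \inf_{\hat f}\ \sup_{f\in\mathcal S_{k,H}(r,L)}\mathbb E\|\hat f-f\|_p.$$
Define $R^+_{n,p}$ in the same way, with the infimum restricted to $k$-monotone estimators. Finally, set
$$h_n:=\Big(\frac{2\gamma c_2\sigma^2\log n}{(2r+1)L^2n}\Big)^{\frac1{2r+1}},\qquad \psi_n:=Lh_n^r.$$

Let $d=f-g$ with $f,g\in\mathcal F(I)$. Taylor's formula and the equivalence of norms on polynomials of degree less than $k$ give
$$\sup_I|d|\le C\Big(|I|^{-1/2}\|d\|_{L_2(I)}+|I|^{k-1}(D^kf+D^kg)(I)\Big).\tag{2}$$
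When $|I|=1$, they give, for $s,t\in I$,
$$\sup_I|d|\le C(1+\|d\|_{L_2(I)}),\qquad |d(s)-d(t)|\le C\big(1+\sup_I|d|\big)|s-t|^\gamma.\tag{3}$$

### 2.2. Optimal recovery constants

For a set $A$ of functions on an interval, define
$$\rho_2(A):=\inf_v\sup_{f\in A}\|f-v\|_2,\qquad \rho(A):=\inf_g\sup_{f\in A}\|f-g\|_\infty.$$
Let $\rho_+(A)$ be the second infimum restricted to $k$-monotone $g$. Note that $\rho(A)$ is half the sup-norm diameter of $A$.

A *local family* is a nonempty set $A\subset\mathcal F(\mathbb R)$ whose members coincide outside a common bounded interval. Taking suprema over local families, define
$$a:=\sup_{\rho_2(A)\le1}\rho(A),\qquad a_+:=\sup_{\rho_2(A)\le1}\rho_+(A),$$
$$\omega:=\sup\{\|f-g\|_\infty:\ \{f,g\}\text{ is a local family},\ \|f-g\|_2\le1\}.$$
These numbers depend only on $k$ and $r$. We use three observations about a local family $A$.

- By the Arzelà–Ascoli theorem, $A$ is totally bounded in the uniform distance. Hence finite families suffice in the definitions of $a$ and $a_+$.
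- For finite $A$, the center $v$ in $\rho_2(A)$ can be taken in the convex hull of $A$. Indeed, projection onto this hull does not increase any of the distances.
- The center $g$ in $\rho_+(A)$ can be taken continuous. This is automatic for $k\ge2$. For $k=1$, mollify $g$ and use the Hölder condition on $A$.

**Lemma 2.1.** *We have $0<2^{-1/(2r+1)}\omega=a\le a_+\le\omega<\infty$. If $k\le2$, then $a_+=a$.*

*Proof.* By (3), $\omega<\infty$. Let $d$ be a sufficiently small multiple of a nonzero smooth function with compact support, and let $D^kf=(d^{(k)})_+$. Then $\{f,f-d\}$ is a local family, so $\omega>0$.

The number $2a$ is the supremum defining $\omega$, with the bound $\|f-g\|_2\le1$ replaced by $\|f-g\|_2\le2$. The dilation $f\mapsto\lambda^rf(\cdot/\lambda)$ preserves $\mathcal F(\mathbb R)$. It multiplies uniform distances by $\lambda^r$ and $L_2$ distances by $\lambda^{r+1/2}$. Thus $2a=2^{2r/(2r+1)}\omega$.

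If $A$ is finite and $\rho_2(A)\le1$, an $L_2$ center in its convex hull belongs to $\mathcal F(\mathbb R)$. It is therefore within $\omega$ of every member in the sup-norm, which gives $a_+\le\omega$. If $k\le2$, the function $\sup_{f\in A}f-\rho(A)$ is $k$-monotone and within $\rho(A)$ of every member. $\square$

## 3. Two stage estimators and the local-to-global property

### 3.1. The local-to-global property

Let $\ell$ be a positive integer and $N$ a multiple of $\ell$. Divide $[0,N]$ into closed *blocks* of length $\ell$. For a set $Z$ of blocks, let $Z^W$ be the closed $W$-neighborhood of their union.

Given an integer $T$, a *run* of a set $S$ of blocks consists of at most $T+1$ members that are consecutive in $S$. The gaps between these members may be arbitrarily long.

**Theorem 3.1.** *Given $\varepsilon\in(0,1)$, $\ell\in\mathbb N$ and $\delta_0>0$, there exist $T\in\mathbb N$ and a positive multiple $W$ of $\ell$ such that the following holds for every $N$. Let $\bar f\in A\subset\mathcal F([0,N])$, and let $H\subset S$ be sets of blocks at distance at least $W$ from $\{0,N\}$. Suppose that*

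*(i) $D^k\bar f(B^*)\ge\delta_0$ for all $B\in S$;*

*(ii) $|f-\bar f|\le\varepsilon$ outside the blocks of $H$, for all $f\in A$;*

*(iii) for each run $Z$ of $S$, there is a function $v$ with $\|f-v\|_{L_2((Z\cap H)^W)}\le1+\varepsilon$ for all $f\in A$.*

*Then $\rho(A)\le a+C\varepsilon$, and some continuous $k$-monotone function $g$ satisfies*
$$\sup_{f\in A}\|f-g\|_\infty\le a_++C\varepsilon.$$

The proof is deferred to Section 7.

### 3.2. An estimator attaining the exact constant

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Given $\varepsilon\in(0,1)$, choose in this order:

- an integer $\ell\ge(C_2/\varepsilon)^2$, and $\delta:=C_1\ell^{-1/2}$;
- $T$ and $W$ from Theorem 3.1, with $\delta_0=\delta\ell^{1-k}$;
- a small $\eta>0$ with $1/\eta\in\mathbb N$.

The constants $C_1,C_2$ depend only on $k,r$. They and $\eta$ are specified in the proof of Lemma 3.1.

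Put $N:=\ell\lceil1/(\ell h_n)\rceil$. We replace $f$ by $L^{-1}N^rf(\cdot/N)\in\mathcal F([0,N])$ and rescale the data accordingly. The design points become $t_i=Nx_i$, with spacings at most $\Delta:=c_2N/n\to0$. The noise level becomes $\tau:=\sigma N^r/L$. Then
$$\kappa^2:=\frac1{\tau^2\Delta}=(2\gamma+o(1))\log N,\qquad LN^{-r}\sim\psi_n.\tag{4}$$

For a function $g$, let $g^\circ$ equal $g(t_i)$ on $(t_{i-1},t_i]$, and define $y^\circ$ likewise from the rescaled data. Let $\Pi$ average over consecutive *cells* of length $\eta$. For $g\in\mathcal F([0,N])$, set
$$e_g:=\Pi(y^\circ-g^\circ),\qquad V(g):=\max_B\|e_g\|_{L_2(B)},$$
where the maximum is over blocks. A block is *interior* if its distance from $\{0,N\}$ is at least $W$. For an interior block $B$ with center $z_B$, put
$$m_B(g):=\ell^{k-1}\int\varphi\Big(\frac{t-z_B}\ell\Big)\,D^kg(dt).$$
Let $S(g)$ be the set of interior blocks with $m_B(g)\ge2\delta$.

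**Stage 1.** Let $A$ be the set of $g\in\mathcal F([0,N])$ such that

- (C1) $V(g)\le2\gamma^{-1/2}$;
- (C2) $|e_g|\le\varepsilon/3$ on the cells of all non-interior blocks;
- (C3) $\|e_g\|_{L_2(Z^W)}\le1+\varepsilon/2$ for every run $Z$ of $S(g)$.

If this set is empty, take instead $A=\{g_0\}$, where $g_0\in\mathcal F([0,N])$ and $V(g_0)\le\inf V+1$.

**Stage 2.** Choose a $k$-monotone spline of order $k$ whose maximal uniform distance to the members of $A$ is within $\varepsilon$ of the infimum over continuous $k$-monotone functions. Undo the rescaling, and call the result $\hat f_\varepsilon$. The *unrestricted version* uses instead the midpoint of the upper and lower envelopes of $A$.

The required spline exists. Bernstein polynomials preserve $k$-monotonicity, and the increasing $(k-1)$th derivative of such a polynomial can be approximated uniformly by increasing step functions. The choices of $g_0$ and of the spline can be made from fixed countable sets. Since (C1)–(C3) are Borel conditions on $(y,g)$, the estimators are then Lebesgue measurable.

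**Lemma 3.1.** *For all large $n$, all designs in $\mathcal P_n$ and all data,*
$$\|g-g'\|_\infty\le C(1+V(g)+V(g')),\qquad g,g'\in\mathcal F([0,N]).\tag{5}$$
*Moreover, the set defined by (C1)–(C3), if nonempty, satisfies the hypotheses of Theorem 3.1.*

*Proof.* Put $d=g-g'$. Then $\Pi d^\circ=e_{g'}-e_g$, and (3) gives
$$\|\Pi d^\circ-d\|_\infty\le C(\eta+\Delta)^\gamma(1+\|d\|_\infty).$$
The first inequality in (3) now yields
$$\|d\|_\infty\le C\big(1+V(g)+V(g')+\ell^{1/2}(\eta+\Delta)^\gamma(1+\|d\|_\infty)\big).$$
For small $\eta$ and large $n$, the last term can be absorbed. This proves (5).

Now let $g,g'\in A$, so that $\|d\|_\infty\le C$. Decrease $\eta$ until, for large $n$,
$$\|\Pi d^\circ-d\|_\infty\le\tfrac\varepsilon3\big((T+1)(2W+\ell)\big)^{-1/2}.\tag{6}$$
Then $\|d\|_{L_2(B)}\le4\gamma^{-1/2}+1$ on every block. Integration by parts gives
$$|m_B(g)-m_B(g')|\le\ell^{-1/2}\|\varphi^{(k)}\|_2\|d\|_{L_2(B^*)}\le\delta,$$
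where we take $C_1:=\sqrt3\,\|\varphi^{(k)}\|_2(4\gamma^{-1/2}+1)$.

Fix $\bar f\in A$. Let $S$ and $H$ consist of the interior blocks with $m_B(\bar f)\ge\delta$ and $m_B(\bar f)\ge3\delta$, respectively. Then (i) holds, and
$$H\subset S(g)\subset S\qquad\text{for all }g\in A.\tag{7}$$
On an interior block $B\notin H$, we have $m_B(g)+m_B(\bar f)\le7\delta$. Hence (2) gives $|g-\bar f|\le C_2\ell^{-1/2}\le\varepsilon$ there; this defines $C_2$. On the non-interior blocks, (C2) and (6) give $|g-\bar f|\le\varepsilon$. Thus (ii) holds.

Finally, let $Z$ be a run of $S$. By (7), $Z\cap S(g)$ is a run of $S(g)$ containing $Z\cap H$. With $v:=\bar f+e_{\bar f}$ and $d:=g-\bar f$, we have $g-v=(d-\Pi d^\circ)-e_g$. So (C3) and (6) give (iii). $\square$

### 3.3. An adaptive estimator

We return to $[0,1]$ and write $u:=D^kf$, extended by zero outside this interval. In this subsection, constants depend only on $k,\sigma,c_1,c_2$.

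Let $b$ be the least dyadic number $2^{-j}$ that is at least $(\log n/n)^{1/(2k+1)}$. Let $\mathcal D$ consist of the dyadic subintervals of $[0,1]$ with lengths between $C_0/n$ and $b$, where $C_0$ is a large constant. Endpoints are assigned so that each generation partitions $[0,1]$. Intervals of length $b$ are *roots*, and intervals contained in $[b,1-b]$ are *inner*. Put
$$s_I:=(n|I|)^{-1/2},\qquad\theta_I:=s_I|I|^{1-k}.$$
Let $\hat p_I$ be the least squares polynomial of degree less than $k$ for the data in $I$.

**Lemma 3.2.** *There are a constant $K\ge1$ and statistics $U_I$, defined for inner $I$, such that*
$$\sup_I|\hat p_I-f|\le Ks_I\big(u(I)/\theta_I+\zeta_I\big)\qquad(I\in\mathcal D),\tag{8}$$
$$u(I)-K\theta_I\zeta_I\le U_I\le Ku(I^*)+K\theta_I\zeta_I\qquad(I\text{ inner}).\tag{9}$$
*Here each $\zeta_I$ is the largest absolute value of at most $k+1$ standard normal variables.*

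*Proof.* If $C_0$ is large, the empirical $L_2$-norm and the sup-norm on $I$ are uniformly equivalent on polynomials of degree less than $k$. Also, $f$ is within $|I|^{k-1}u(I)$ of such a polynomial. Expanding the projected noise in an empirical orthonormal basis gives (8).

For (9), divide $I^*$ into $4k+1$ equal parts and retain those numbered $1,5,\dots,4k+1$. Form $m\asymp n|I|$ disjoint $(k+1)$-tuples of design points, each with one point in every retained part. The divided difference of $f$ at a tuple is $(k!)^{-1}\int M\,du$, where $M$ is the B-spline with these knots and integral one. By scaling, compactness and positivity of B-splines inside their support, $M\le C/|I|$ everywhere and $M\ge c/|I|$ on $I$.

Let $U_I$ be a suitable constant times $|I|$ times the average of the $m$ divided differences of the data. Its mean lies in $[u(I),Cu(I^*)]$, and its standard deviation is at most $C\theta_I$. $\square$

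Set $\Lambda:=4\sqrt{\log n}$ and $w_I:=4K^2\Lambda s_I$.

**Stage 1.** We combine two selection rules. The first is Lepski's rule (see [10]).

(a) Let $f_1(x):=\hat p_I(x)$, where $I\ni x$ is the largest interval of $\mathcal D$ such that $|\hat p_I(x)-\hat p_J(x)|\le2w_J$ for all $J\in\mathcal D$ with $x\in J\subset I$.

(b) For $x$ in an inner root, let $f_2(x):=\hat p_I(x)$, where $I\ni x$ is the largest interval of $\mathcal D$ satisfying
$$\min_{J\in\mathcal D,\ J\supseteq I}U_J\le\theta_I.\tag{10}$$
If there is no such interval, use the smallest one containing $x$.

(c) Call an inner interval *certified* if $U_I\le2K\Lambda\theta_I$. If $x$ lies in a certified interval, put
$$w(x):=3\min\{w_I:\ I\ni x\text{ is certified}\},$$
and let $\tilde f(x)$ be the point of $[f_1(x)-w(x),f_1(x)+w(x)]$ nearest to $f_2(x)$. Otherwise put $\tilde f(x):=f_1(x)$.

**Stage 2.** Let $\Pi_+$ be the $L_2$ projection onto the cone of $k$-monotone splines of order $k$ with knots $j/n$. Set $\hat f_{\rm ad}:=\Pi_+\tilde f$.

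This estimator does not use $r$, $L$ or $p$. The next lemma is an $L_p$ form of the uniform Lipschitz property in [7], and its proof follows the same idea.

**Lemma 3.3.** *For bounded measurable $v,v'$ and $1\le p\le\infty$, we have $\|\Pi_+v-\Pi_+v'\|_p\le C_k\|v-v'\|_p$, where $C_k$ depends only on $k$.*

*Proof.* Shadrin's theorem [14] states that the orthogonal projector onto splines of order $k$ has $L_\infty$ operator norm at most $C_k$, for every knot sequence. By self-adjointness and interpolation, the same bound holds in every $L_p$.

The function $\Pi_+v$ is the orthogonal projection of $v$ onto the spline space whose knots are the atoms of $D^k\Pi_+v$. Along the segment from $v$ to $v'$, the map $\Pi_+$ is therefore a continuous selection from finitely many affine maps. Two distinct affine maps of one real variable agree at no more than one point. Hence the segment splits into finitely many pieces, on each of which $\Pi_+$ agrees with one orthogonal projector. Summing the increments proves the lemma. $\square$

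## 4. Estimator risks, exact constant and optimal convergence rates

### 4.1. Risks of the two stage estimators

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$,*
$$\limsup_{n\to\infty}\ \psi_n^{-1}\sup_{P\in\mathcal P_n,\ f\in\mathcal S_{k,H}(r,L)}\mathbb E\|\hat f_\varepsilon-f\|_\infty\le a_++C\varepsilon.$$
*The unrestricted version satisfies the same bound with $a$ in place of $a_+$.*

*Proof.* We work in the rescaled units. For the true function $f$, the coefficients of $e_f$ in the orthonormal basis of normalized cell indicators are centered and jointly normal. Their covariance matrix is at most $\kappa^{-2}$ times the identity, because
$$\tau^2\sum_i\Big(\int_{t_{i-1}}^{t_i}v\Big)^2\le\tau^2\Delta\|v\|_2^2\qquad\text{for all }v\in L_2.$$
Let $U$ be a union of a bounded number of cells, and fix $x>0$. The chi-square tail bound and (4) give
$$\mathbb P\big(\|e_f\|_{L_2(U)}>x\big)\le N^{-\gamma x^2+o(1)}.$$
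Thus $f$ violates (C1) with probability at most $N^{-3+o(1)}$. It violates (C2), which involves a bounded number of cells, with probability $o(1)$.

Since $\sum_Bm_B(f)\le3\ell^{k-1}N^\gamma$, the nonrandom set $S(f)$ has only $O(N^\gamma)$ runs. So $f$ violates (C3) with probability at most $N^{\gamma-\gamma(1+\varepsilon/2)^2+o(1)}=o(1)$. All these bounds are uniform in $f$ and the design.

When $f$ satisfies (C1)–(C3), Lemma 3.1 and Theorem 3.1 bound the loss by $a_++C\varepsilon$, or by $a+C\varepsilon$ for the unrestricted version.

For all data, the estimator is within $C$ of some $g\in A$, and $V(g)\le C+V(f)$. By (5), the loss is always at most $C(1+V(f))$. The Gaussian maximal inequality gives $\mathbb EV(f)^2=O(\kappa^{-2}\log N)=O(1)$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to the risk. Multiplying by $LN^{-r}\sim\psi_n$ finishes the proof. $\square$

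In the rest of Section 4, constants may also depend on $L,p,\sigma,c_1,c_2$. Call $I\in\mathcal D$ *heavy* if $u(I^*)>\theta_I$. Since $u(I^*)\le3L|I|^\gamma$, heavy intervals have length at least $cn^{-1/(2r+1)}$. In particular, the shortest intervals are not heavy when $n$ is large.

**Lemma 4.1.** *Let $Y$ be a union of roots $I$, and let $Y^*$ be the union of the corresponding $I^*$. For $1\le p<\infty$,*
$$\Sigma(Y):=\sum_{I\subset Y,\ I\text{ heavy or a root}}|I|\,s_I^p\le C\big(|Y|+u(Y^*)\big)n^{-p\nu_p}.$$

*Proof.* Intervals of length at least $n^{-1/(2k+1)}$ include the roots. Summing a geometric series shows that they contribute at most $C|Y|n^{-pk/(2k+1)}$.

List the heavy intervals in $Y$ by increasing length. Retain $I$ if $I^*$ is disjoint from $J^*$ for every previously retained $J$. For each heavy $I$, there is then a retained $J$ with $|J|\le|I|$ and $I^*\cap J^*\ne\emptyset$. Given $J$, there are boundedly many such $I$ of each length, and $\theta_I$ decreases geometrically as the length increases. Therefore
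$$\sum_{I\subset Y\text{ heavy}}\theta_I\le C\sum_{J\text{ retained}}\theta_J\le Cu(Y^*).$$
Finally,
$$|I|s_I^p/\theta_I=n^{-(p-1)/2}|I|^{(2k+1-p)/2}.$$
This expression is monotone in $|I|$. At $|I|=n^{-1/(2k+1)}$ it equals $n^{-pk/(2k+1)}$, and at $|I|=n^{-1/(2r+1)}$ it equals $n^{-(pr+k-r)/(2r+1)}$. It is thus at most $Cn^{-p\nu_p}$ for all the remaining heavy intervals. $\square$

**Theorem 4.2.** *For every $r\in(k-1,k]$, $L>0$ and $p\in[1,\infty)$, and for all large $n$,*
$$\mathbb E\|\hat f_{\rm ad}-f\|_p\le Cn^{-\nu_p},\qquad \mathbb E\|\hat f_{\rm ad}-f\|_\infty\le C\Big(\frac{\log n}n\Big)^{\frac r{2r+1}},$$
*uniformly over $P\in\mathcal P_n$ and $f\in\mathcal S_{k,H}(r,L)$.*

*Proof.* We first prove these bounds for $\tilde f$. Let $\mathcal E$ be the event that $\zeta_I\le\Lambda$ for all $I\in\mathcal D$. Then $\mathbb P(\mathcal E^c)=O(n^{-7})$. The value $\tilde f(x)$ always lies between two values $\hat p_I(x)$ with $I\ni x$. By (8), $\|\tilde f-f\|_\infty\le C(1+\max_I\zeta_I)$. Hence $\mathcal E^c$ contributes $O(n^{-1})$ to each risk.

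*Step 1: the sup-norm.* Call $I$ *regular* if $u(I)\le3K\Lambda\theta_I$. Subintervals of regular intervals are regular. On $\mathcal E$, (8) gives $|\hat p_I-f|\le w_I$ on every regular $I$. Such an interval passes the test in (a), so
$$|f_1(x)-f(x)|\le3w_I\qquad\text{for every regular }I\ni x.\tag{11}$$
On $\mathcal E$, (9) shows that certified intervals are regular. It also shows that an inner interval is certified whenever $u(I^*)\le\Lambda\theta_I$.

By the Hölder condition, $u(I^*)\le\Lambda\theta_I$ holds throughout some generation of $\mathcal D$ with length of order $(\log n/n)^{1/(2r+1)}$. Thus, on $\mathcal E$, we have $|f_1-f|\le C\psi_n$ everywhere and $|f_1-f|\le w\le C\psi_n$ on the inner roots. Consequently,
$$\|\tilde f-f\|_\infty\le C\psi_n,\qquad |\tilde f-f|\le|f_2-f|\ \text{ on the inner roots}.\tag{12}$$

*Step 2: the inner roots.* The intervals selected in (b) partition the inner roots. If a selected interval $I$ satisfies (10), then (9) gives
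$$u(I)/\theta_I\le1+K\sum_{J\supseteq I}(\theta_J/\theta_I)\zeta_J.$$
The same bound holds for the shortest intervals, since they are not heavy. The ratios $\theta_J/\theta_I$ form a convergent geometric series. By (8), the error on a selected $I$ is therefore at most $s_IX_I$, where $\mathbb EX_I^{2p}\le C$.

Given an inner $I$, let $J\supseteq I$ be the smallest interval that is heavy or a root, and write $|J|=2^j|I|$. Suppose $j\ge2$, and let $J'$ be the child of $J$ containing $I$. If $I$ is selected, its parent fails (10). As $J'$ is not heavy, (9) then implies
$$K\theta_{J'}(1+\zeta_{J'})\ge U_{J'}>2^{(j-2)(k-1/2)}\theta_{J'}.$$
It follows that $\mathbb P(I\text{ is selected})\le C\exp(-c2^j)$. This bound is trivial for $j\le1$.

The sum of $|I|s_I^p$ over the descendants $j$ generations below $J$ is $2^{jp/2}|J|s_J^p$. The Cauchy–Schwarz inequality and Lemma 4.1 give
$$\mathbb E\int_b^{1-b}|f_2-f|^p\le C\,\Sigma([0,1])\sum_{j\ge0}2^{jp/2}e^{-c2^{j-1}}\le Cn^{-p\nu_p}.$$

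*Step 3: the two end roots.* Let $Y$ be their union, on which $\tilde f=f_1$. For $x\in Y$, the largest non-heavy interval containing $x$ is regular. It is either a root or a child of a heavy interval. On $\mathcal E$, (11) and Lemma 4.1 yield
$$\int_Y|\tilde f-f|^p\le C\Lambda^p\Sigma(Y)\le C\Lambda^pb^\gamma n^{-p\nu_p}=o(n^{-p\nu_p}).$$
Together with (12) and Step 2, this proves both bounds for $\tilde f$.

*Step 4: the second stage.* For any spline $g$ in the cone, Lemma 3.3 gives
$$\|\hat f_{\rm ad}-f\|_p\le C_k\|\tilde f-f\|_p+(1+C_k)\|g-f\|_p,\qquad1\le p\le\infty.$$
If $k\ge2$, interpolate the convex function $f^{(k-2)}$ linearly at the knots, and integrate $k-2$ times with the initial values of $f$. The resulting $g$ lies in the cone and has $\|g-f\|_\infty\le L/n$.

If $k=1$, use the step function that agrees with $f$ at the left end of each knot interval. Then $\|g-f\|_\infty\le Ln^{-r}$ and $\|g-f\|_1\le L/n$, so $\|g-f\|_p\le Ln^{-r-(1-r)/p}$. In both cases the approximation error is within the claimed bounds. $\square$

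### 4.2. Lower bounds and the exact minimax risk

We place many copies of a local family in one interval.

**Lemma 4.2.** *Suppose $g_1,\dots,g_m\in\mathcal F(\mathbb R)$ coincide outside $[-\lambda,\lambda]$. For large $N$, there are $M\asymp N^\gamma$ disjoint windows $z_j+[-\lambda,\lambda]\subset[0,N]$ and functions $f_\alpha\in\mathcal F(\mathbb R)$, $\alpha\in\{1,\dots,m\}^M$, with the following properties. Outside the windows, $f_\alpha$ does not depend on $\alpha$. On window $j$,*
$$f_\alpha=g_{\alpha_j}(\cdot-z_j)+\pi_j,$$
*where $\pi_j$ is a polynomial of degree less than $k$ that does not depend on $\alpha$.*

*Proof.* Take $z_j=4\lambda(2j)^{1/\gamma}$. On window $j$, place the translate of $D^kg_{\alpha_j}|_{[-\lambda,\lambda]}$. Let $f_\alpha$ be the $k$-fold integral, from the left, of the sum of these measures. Then
$$f_\alpha=f_{(1,\dots,1)}+\sum_j(g_{\alpha_j}-g_1)(\cdot-z_j),$$
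which gives the stated form.

The Hölder bound is clear for intervals meeting at most one window. An interval $I$ meeting $q+1\ge2$ windows has length at least $4\lambda(2q)^{1/\gamma}-2\lambda\ge2\lambda(2q)^{1/\gamma}$. Its mass is at most $(q+1)(2\lambda)^\gamma\le|I|^\gamma$. $\square$

**Theorem 4.3.** *We have*
$$\liminf_{n\to\infty}R^+_{n,\infty}/\psi_n\ge a_+,\qquad\liminf_{n\to\infty}R_{n,\infty}/\psi_n\ge a.$$
*For $1\le p<\infty$ and large $n$, we have $R_{n,p}\ge cn^{-\nu_p}$.*

*Proof.* Fix $0<a'<a_+$. Choose a finite local family $\{g_1,\dots,g_m\}$ with $\rho_+>a'$ and $\rho_2\le1$. After multiplying it by a number slightly less than one, we still have $\rho_+>a'$, and there is a $v$ in its convex hull with $\max_i\|g_i-v\|_2<\beta<1$.

For large $\lambda$, no $k$-monotone function on $[-\lambda,\lambda]$ is within $a'$ of all the $g_i$ there. Otherwise, by Tychonoff's theorem, such functions would have a pointwise cluster point as $\lambda\to\infty$. It would be $k$-monotone on $\mathbb R$ and contradict $\rho_+>a'$. Fix such a $\lambda$, large enough for Lemma 4.2.

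Choose a design with spacing $c_2/n$ on an initial interval of length bounded away from zero. If $c_1<1<c_2$, give this value to the first $\lfloor(1-c_1)n/c_2\rfloor$ spacings and make the others equal. Rescale as in Section 3.2, now with $N=1/h_n$, and apply Lemma 4.2 within the initial interval. Give $\alpha$ the uniform prior.

In window $j$, use the mean $v(\cdot-z_j)+\pi_j$ as a reference. The law $P_{j,i}$ of the data under label $i$ has likelihood ratio $\exp(\langle\xi,\mu_i\rangle-|\mu_i|^2/2)$, where $\xi$ is standard normal under the reference law. By convergence of Riemann sums, uniformly in $j$,
$$|\mu_i|^2=\kappa^2\big(\|g_i-v\|_2^2+o(1)\big)\le\beta^2\kappa^2.$$
By Chebyshev's inequality, all $m$ inner products are at least $-\sqrt{2m}\,\kappa$ with probability at least $1/2$.

Let $Q_j$ be the smallest posterior probability of a label in window $j$. By (4),
$$\mathbb EQ_j=\frac1m\int\min_i dP_{j,i}\ge\frac1{2m}e^{-\beta^2\kappa^2/2-\sqrt{2m}\,\kappa}=N^{-\gamma\beta^2+o(1)}.$$
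Let $\hat f$ be a $k$-monotone estimator. Since $\hat f-\pi_j$ is $k$-monotone, each window has a label, determined by the data, for which the rescaled loss exceeds $a'$. The labels are independent given the data, and the $Q_j$ are independent. Hence
$$\mathbb P(\|\hat f-f_\alpha\|_\infty\le a')\le\prod_{j=1}^M(1-\mathbb EQ_j)\le\exp\big(-N^{\gamma(1-\beta^2)+o(1)}\big)\to0.$$
Undoing the rescaling and letting $a'\uparrow a_+$ proves the first bound. The same argument with $\rho$ and arbitrary estimators proves the second.

For $p<\infty$, take $N=n^{1/(2r+1)}$ and a local family with two distinct members. For every design in $\mathcal P_n$, the Kullback–Leibler divergence between the two labels in a window is $O(nN^{-2r-1})=O(1)$. Thus every rule misidentifies each label with probability at least some $c>0$.

Given an estimator, decode each label by the nearest alternative in $L_p$ on its window. The number $X\le M$ of errors satisfies $\mathbb EX^{1/p}\ge M^{1/p}\,\mathbb E(X/M)\ge cM^{1/p}$. Each error contributes at least a fixed positive amount to the $p$th power of the rescaled loss. Therefore
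$$R_{n,p}\ge cN^{-r-1/p}N^{\gamma/p}=cn^{-(r+(k-r)/p)/(2r+1)}.$$
Since $\mathcal S_{k,H}(k,L)\subset\mathcal S_{k,H}(r,L)$, the case $r=k$ also gives $R_{n,p}\ge cn^{-k/(2k+1)}$. $\square$

Combining Theorems 4.1–4.3 and letting $\varepsilon\downarrow0$ gives the main result.

**Theorem 4.4.** *For every $k\in\mathbb N$, $r\in(k-1,k]$ and $L>0$,*
$$\lim_{n\to\infty}\frac{R^+_{n,\infty}}{\psi_n}=a_+,\qquad\lim_{n\to\infty}\frac{R_{n,\infty}}{\psi_n}=a,$$
*where*
$$\psi_n=L^{\frac1{2r+1}}\Big(\frac{2(r-k+1)c_2\sigma^2\log n}{(2r+1)n}\Big)^{\frac r{2r+1}},\qquad a\le a_+\le2^{\frac1{2r+1}}a.$$
*For $1\le p<\infty$, we have $R^+_{n,p}\asymp R_{n,p}\asymp n^{-\nu_p}$, with $\nu_p$ given by (1). The estimator $\hat f_{\rm ad}$ attains the minimax rate for all $p\in[1,\infty]$ simultaneously.*

## 5. Examples

We take evenly spaced designs throughout this section.

**Example 1.** Let $\omega_0$ be the maximum of $d(0)$ over functions on $\mathbb R$ with $\|d\|_2\le1$ and $|d^{(k-1)}(s)-d^{(k-1)}(t)|\le|s-t|^\gamma$. The unconstrained sup-norm minimax risk in [3, 5] is asymptotic to $\omega_0\gamma^{-r/(2r+1)}\psi_n$. Clearly $\omega\le\omega_0$. Hence $R^+_{n,\infty}$ is asymptotically at most $\gamma^{r/(2r+1)}$ times the unconstrained risk. For $k\ge2$, this factor tends to zero as $r\downarrow k-1$.

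When $r=k$, we have $\omega=\omega_0$. Indeed, the maximizer $d$ has compact support ([9]; see also [5]), and we can split $d^{(k)}$ into its positive and negative parts.

**Example 2.** For $k=1$, the Hölder condition shows that the maximizer is a dilation of $(1-|t|^r)_+$. Its increasing and decreasing parts express it as the difference of a local pair. Since $\int(1-|t|^r)_+^2\,dt=4r^2/((r+1)(2r+1))$, we obtain
$$R^+_{n,\infty}\sim\Big(\frac L2\Big)^{\frac1{2r+1}}\Big(\frac{(r+1)\sigma^2\log n}{2rn}\Big)^{\frac r{2r+1}}.$$

**Example 3.** Let $k=3$ and $r=5/2$. The $L_p$ bound in [7] has order $n^{-5/12}$. The minimax rate is $n^{-3/7}$ for $p\le7$ and $n^{-5/12-1/(12p)}$ for $7\le p<\infty$.

## 6. Conclusions

For every order $k$, we have identified the exact sup-norm minimax constant of $k$-monotone estimators and the minimax rate in every $L_p$. For $k\ge3$, requiring the estimator to preserve the shape increases the asymptotic sup-norm risk by a factor less than $2^{1/5}<1.15$. The constants are characterized variationally, and we have not determined whether $a_+=a$ when $k\ge3$. The estimator attaining the exact constant uses $r$ and $L$, and we make no claim about its computational cost. For the adaptive estimator, we prove optimality of the rates only.

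## 7. Appendix: Proof of the local-to-global property

### 7.1. Overview of the proof

Extend all members of $A$ to $\mathcal F(\mathbb R)$ by their Taylor polynomials of degree $k-1$ at $0$ and $N$. Put $u:=D^k\bar f$.

Multiplying by a cutoff produces unwanted terms in the $k$th derivative. Lemma 7.1 replaces them by a multiple of $u$ near a block of $S$. We first use very slowly varying cutoffs to obtain a local family from each run (Proposition 7.1). We then join the centers of these families with a partition of unity that varies only on blocks of $S$, in steps of size $1/T$. No error arises in the gaps away from these blocks, however long the gaps are.

Below, $C_*$ depends only on $k,r,\ell,\delta_0$, while $C_T$ may also depend on $T$.

### 7.2. A cutoff lemma

**Lemma 7.1.** *Let $B\in S$, and let $Q\supset B^*$ be an interval of length $\lambda$. Let $\chi$ be smooth. Suppose that, for $1\le i\le k$, the derivative $\chi^{(i)}$ vanishes outside a measurable set $\Omega\subset Q$ and satisfies $|\chi^{(i)}|\le\beta\lambda^{-i}$. Let $d$ be continuous, with $D^kd$ a locally finite signed measure.*

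*Then there are a continuous function $E$ vanishing outside $Q$ and a bounded function $\Phi$ vanishing outside $B^*$, both linear in $d$, such that*
$$D^k(\chi d+E)=\chi D^kd+\Phi u,\qquad\|E\|_\infty+\|\Phi\|_\infty\le\frac{C_*\beta}\lambda\int_\Omega|d|.$$

*Proof.* Leibniz's rule, applied to test functions, gives
$$\chi D^kd=\sum_{i=0}^k(-1)^i\binom kiD^{k-i}(\chi^{(i)}d).$$
Hence $D^k(\chi d+E_0)=\chi D^kd$, where
$$E_0(t):=\sum_{i=1}^k(-1)^i\binom ki\int_{-\infty}^t\frac{(t-s)^{i-1}}{(i-1)!}\chi^{(i)}(s)d(s)\,ds.$$
The function $E_0$ vanishes to the left of $Q$. To the right of $Q$, it equals a polynomial $\pi$ of degree less than $k$, obtained by extending the integrals to $\mathbb R$. On $Q$, both $|E_0|$ and $|\pi|$ are at most $C\beta\lambda^{-1}\int_\Omega|d|$.

Translate $B^*$ to $[0,3\ell]$. Consider the measures on this interval that have total mass at least $\delta_0$ and give each subinterval $J$ mass at most $|J|^\gamma$. They form a weakly compact set of nonzero atomless measures. Their Gram matrices on polynomials of degree less than $k$ are therefore uniformly positive definite.

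Thus there is a unique polynomial $\Phi$ of degree less than $k$ on $B^*$ with
$$\int_{B^*}\frac{(t-s)^{k-1}}{(k-1)!}\Phi(s)\,u(ds)=-\pi(t)\qquad\text{for all }t,$$
since this identity prescribes the first $k$ moments of $\Phi u$. Moreover, $\sup_{B^*}|\Phi|\le C_*\sup_{B^*}|\pi|$.

Extend $\Phi$ by zero, and let $E_1$ be the $k$-fold integral of $\Phi u$ from the left. It is continuous, vanishes to the left of $B^*$, and equals $-\pi$ to the right. On $B^*$, it is bounded by $C_*\sup_{B^*}|\pi|$. Take $E:=E_0+E_1$. $\square$

### 7.3. Construction of local centers

**Proposition 7.1.** *For every $T$, one can choose $W$ so that (i) and (iii) of Theorem 3.1 imply the following. For each run $Z$ of $S$, there is a continuous $k$-monotone function $g_Z$ on $\mathbb R$ with*
$$\|g_Z-\bar f\|_\infty\le a_++C\varepsilon.\tag{13}$$
*On the blocks of $Z\cap H$, for all $f,f'\in A$,*
$$|g_Z-f|\le a_++C\varepsilon,\qquad|f-f'|\le2a+C\varepsilon.\tag{14}$$

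*Proof.* If $Z\cap H$ is empty, take $g_Z=\bar f$. Otherwise let $z_1,\dots,z_q$ be the centers of its blocks, so $q\le T+1$. For a large integer $M$, put $\lambda_m:=2^m\ell$ for $1\le m\le M$, and $W:=\lambda_M$. The requirements on $M$ below depend only on $k,r,\varepsilon,\ell,\delta_0,T$.

*Step 1: a logarithmic cutoff.* Define
$$\varphi_{m,j}(t):=\varphi\Big(\frac{t-z_j}{\lambda_m}\Big),\qquad\chi_{m,j}:=\varphi_{m,j}\prod_{i<j}(1-\varphi_{m,i}),$$
$$\chi_m:=\sum_j\chi_{m,j}=1-\prod_j(1-\varphi_{m,j}),\qquad\chi:=\frac1M\sum_{m=1}^M\chi_m.$$
Then $0\le\chi\le1$. Also, $\chi=1$ on the blocks of $Z\cap H$, and $\chi=0$ outside $(Z\cap H)^W$. For $1\le i\le k$, the $i$th derivative of $\chi_{m,j}$ is bounded by $C_T\lambda_m^{-i}$ and vanishes outside
$$\Omega_m:=\bigcup_j\{t:\ \lambda_m/2<|t-z_j|<\lambda_m\}.$$
Each point belongs to at most $T+1$ of the sets $\Omega_m$.

Let $f\in A$ and $d:=f-\bar f$. By (iii), $\|d\|_{L_2((Z\cap H)^W)}\le4$. Apply Lemma 7.1 to $\chi_{m,j}$, with the block centered at $z_j$, $Q=[z_j-\lambda_m,z_j+\lambda_m]$ and $\Omega=\Omega_m\cap Q$. The resulting corrections satisfy
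$$\|E_{m,j}\|_\infty+\|\Phi_{m,j}\|_\infty\le C_T\lambda_m^{-1/2}\|d\|_{L_2(\Omega_m)},\qquad\|E_{m,j}\|_2\le C_T\|d\|_{L_2(\Omega_m)}.$$
Set $E:=M^{-1}\sum_{m,j}E_{m,j}$ and $\Phi:=M^{-1}\sum_{m,j}\Phi_{m,j}$. By the Cauchy–Schwarz inequality and the bounded overlap of the $\Omega_m$,
$$\|E\|_\infty+\|E\|_2+\|\Phi\|_\infty\le C_TM^{-1/2}\le\varepsilon\tag{15}$$
for large $M$. Define $f^\sharp:=\bar f+(1-\varepsilon)(\chi d+E)$. Then
$$D^kf^\sharp=(1-\varepsilon)\big(\chi D^kf+(1-\chi)u\big)+\big(\varepsilon+(1-\varepsilon)\Phi\big)u.\tag{16}$$
The last coefficient lies in $[0,2\varepsilon]$, so this measure is nonnegative.

*Step 2: the Hölder bound.* Choose $\vartheta>0$ with $(T+1)(2\vartheta)^\gamma\le\varepsilon$. For a bounded interval $J$, let
$$J':=\{t\in J:\ \min_j|t-z_j|\ge\vartheta|J|\}.$$
Both $D^kf$ and $u$ give $J\setminus J'$ mass at most $\varepsilon|J|^\gamma$.

On $J'$, the distance $\min_j|t-z_j|$ varies by a factor of at most $1+1/\vartheta$. We have $\chi_m=1$ where this distance is at most $\lambda_m/2$, and $\chi_m=0$ where it is at least $\lambda_m$. So at most $2+\log_2(1+1/\vartheta)$ of the functions $\chi_m$ are nonconstant on $J'$. For large $M$, the oscillation of $\chi$ on $J'$ is therefore at most $\varepsilon$. It follows that
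$$\big(\chi D^kf+(1-\chi)u\big)(J)\le(1+\varepsilon)|J|^\gamma+2\varepsilon|J|^\gamma.$$
With (16), this gives $f^\sharp\in(1+4\varepsilon)\mathcal F(\mathbb R)$.

*Step 3: the center.* Take $v$ from (iii), extended arbitrarily, and put $v^\sharp:=\bar f+(1-\varepsilon)\chi(v-\bar f)$. By (15),
$$\|f^\sharp-v^\sharp\|_2=(1-\varepsilon)\|\chi(f-v)+E\|_2\le1+2\varepsilon.$$
Thus $A^\sharp:=\{f^\sharp:f\in A\}$, divided by $1+4\varepsilon$, is a local family with $\rho_2\le1$. Consequently,
$$\rho(A^\sharp)\le(1+4\varepsilon)a,\qquad\rho_+(A^\sharp)\le(1+4\varepsilon)a_+.$$
Let $g_Z$ be a continuous $k$-monotone function within $\rho_+(A^\sharp)+\varepsilon$ of every member of $A^\sharp$. Since $\bar f^\sharp=\bar f$, we obtain (13).

On the blocks of $Z\cap H$, we have $|d|\le C$ by (3). Hence $|f^\sharp-f|=|(1-\varepsilon)E-\varepsilon d|\le C\varepsilon$ there, and (14) follows. $\square$

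### 7.4. Proof of Theorem 3.1

We choose $T$ below and then take $W$ from Proposition 7.1. Every block of $H$ belongs to a run. So (14) and (ii) give $\rho(A)\le a+C\varepsilon$.

List the blocks of $S$ from left to right as $B_1,\dots,B_m$. For $1\le q\le m$, let $\Theta_q$ be a translate of a fixed smooth nondecreasing function, equal to zero to the left of $B_q$ and to one to its right. Put $\Theta_q\equiv1$ for $q\le0$ and $\Theta_q\equiv0$ for $q>m$. For $1-T\le q\le m$, define
$$\chi_q:=\Theta_q-\Theta_{q+T},\qquad Z_q:=\{B_i:\ q\le i\le q+T,\ 1\le i\le m\},\qquad d_q:=g_{Z_q}-\bar f.$$
Then $\chi_q\ge0$ and $\sum_q\chi_q=T$. Moreover, $D^kd_q\ge-u$, and $\|d_q\|_\infty\le C$ by (13).

Apply Lemma 7.1 to $d_q$ and each nonconstant step $\Theta_i$, $i\in\{q,q+T\}$, with $Q=B_i^*$. Subtracting the two identities gives
$$D^k(\chi_qd_q+E_q)=\chi_qD^kd_q+\Phi_qu,\qquad\|E_q\|_\infty+\|\Phi_q\|_\infty\le C_*,$$
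where $C_*$ does not depend on $T$ or $W$. The corrections vanish outside the at most two intervals $B_i^*$ just used. A point lies in at most four of the intervals $B_1^*,\dots,B_m^*$, so at most eight indices $q$ contribute a correction there.

Choose $T\ge8C_*/\varepsilon$, and set
$$G:=\frac1T\sum_q(\chi_qd_q+E_q),\qquad g:=\bar f+\frac G{1+\varepsilon}.$$
Then $D^kG\ge-(1+\varepsilon)u$. Thus $g$ is continuous and $k$-monotone.

It remains to bound the error. Let $f\in A$ and $t\in[0,N]$, and suppose $\chi_q(t)>0$. If $t$ lies in a block $B_i\in H$, then $q\le i\le q+T$, so (14) applies to $Z_q$. If $t$ lies in no block of $H$, we use (13) and (ii). In either case,
$$|d_q(t)-(f-\bar f)(t)|\le a_++C\varepsilon.$$
The weights $\chi_q(t)/T$ sum to one, and $|T^{-1}\sum_qE_q|\le\varepsilon$. Hence $|G-(f-\bar f)|\le a_++C\varepsilon$ on $[0,N]$. Since $\|G\|_\infty\le C$, dividing $G$ by $1+\varepsilon$ changes it by at most $C\varepsilon$. Therefore $\|g-f\|_\infty\le a_++C\varepsilon$ on $[0,N]$ for every $f\in A$. $\square$
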